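\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\stmt}[3]{\par\medskip\noindent\fbox{\parbox{0.97\textwidth}{%
  \begin{#1}\label{#2}#3\end{#1}}}\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FPNP}{\mathrm{FP}^{\mathrm{NP}}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\LIFT}{\textsf{LIFT}}
\newcommand{\STRONG}{\textsf{STRONG}$_q$}
\newcommand{\emin}{\epsilon_{\min}}

\title{Fourth-Order Local Minimization Is as Hard as\\ Global Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polynomial-time transformation is introduced that turns any positive quartic
polynomial with positive definite leading form into another quartic, whose
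local minimizers are all global and correspond to the global minimizers of the
first. A quantitative variant is then used to determine the computational
complexity of finding a strong approximate minimizer of order $q$. For every
$q\geq 4$ this problem is $\FPNP$-complete, and thus exactly as hard as global
optimization. This is so whatever optimality radii are chosen, and even for a
cubic regularized by the fourth power of the Euclidean norm. Coming within a
constant distance of an exact local minimizer of such a function is
$\exists\R$-hard. Finally, finding a local minimizer of a quadratic in a box
is shown to be $\FPNP$-complete even if there is only one, which answers a
question posed by Pardalos and Vavasis in 1992.
\end{abstract}

\noindent
{\bf Context:} {\footnotesize This report studies the computational cost that
is left aside in the evaluation complexity analysis of Cartis, Gould and Toint
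\cite{CGTtr}.}

\section{Counting Evaluations and Counting Operations}

Worst-case analyses of methods for smooth nonconvex minimization usually count
evaluations of the objective function and its derivatives, and ignore all other
work. By this measure, high-order optimality is affordable. It is shown in
\cite{CGTtr} that a trust-region method finds a strong approximate minimizer
of any order $q$, to accuracy $\epsilon$, in $\mathcal{O}(\epsilon^{-(q+1)})$
inexact evaluations, whereas global minimization needs a number of evaluations
that is exponential in the dimension. However, the method repeatedly minimizes
a polynomial of degree up to $q$ in a ball, to within a fixed fraction of the
optimal decrease, and its authors point out that this is a serious obstacle
beyond degree two. It is natural to ask \emph{how much of the advantage of
local over global minimization survives when all operations are counted}.

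For low orders, an advantage does survive. When $\epsilon$ is written in
binary, finding approximate first- or second-order points is PLS-complete
\cite{HZ,Kont}, and problems in PLS are not NP-hard unless NP${}={}$coNP
\cite{JPY}. Approximate third-order points in the sense of Anandkumar and Ge
can be found in time polynomial in the dimension and $1/\epsilon$ \cite{AG},
and local minimizers of cubics can be found by semidefinite programming
\cite{AZcubic}. Beyond this, several NP-hardness results are known. They cover
testing local optimality \cite{MK}, finding a fourth-order local minimizer
\cite{AG}, and finding a local minimizer of a quadratic in a polytope
\cite{AZqp} (see also \cite{AH} for critical points). In the reductions of
\cite{AG,AZqp}, a local minimizer answers one yes-or-no question about the sign
of a form, and need not be a global minimizer. It follows from them that a
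global problem can be solved by a sequence of adaptively chosen local ones, but
they do not identify the complexity of a single local minimization.

This report shows that \emph{one local minimization of order four is enough to
solve a global problem}. We first remove all non-global local minimizers from a
quartic without raising its degree (Theorem~\ref{th-lift}). We then prove that
finding a strong approximate minimizer of any order $q\geq4$ is complete for
$\FPNP$, the class that captures exact combinatorial optimization
(Theorem~\ref{th-main}), and that locating an exact local minimizer is as hard
as deciding the solvability of real polynomial equations
(Theorem~\ref{th-real}). We finally obtain the exact complexity of local
minimization in bound-constrained quadratic programming, even when the local
minimizer is unique (Theorem~\ref{th-qp}).

The starting point is an idea from low-rank factorization \cite{BM,HV}: if a
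problem is parametrized by several homogeneous blocks, a local minimizer at
which one block vanishes is global. With enough blocks, one obtains
non-increasing paths to a global minimizer \cite{HV,VBB}, but this does not
exclude plateaus of spurious local minimizers. We use only two blocks, and
force one of them to vanish at every local minimizer.

\section{Optimality measures and removing spurious minimizers}

Let $T_{f,j}(x,d)$ be the Taylor expansion of degree $j$ of $f(x+d)$ about $x$,
and let $\|\cdot\|$ denote the Euclidean norm and the tensor norms it induces.
Following \cite{CGTstrong,CGTtr}, define
\[
\phi_{f,j}^{\delta}(x)=f(x)-\min_{\|d\|\leq\delta}T_{f,j}(x,d).
\]
Given $(\epsilon_1,\ldots,\epsilon_q)\in(0,1]^q$, the point $x$ is a
\emph{strong approximate minimizer of order $q$} if there are radii
$\delta_j\in(0,1]$ such that
\begin{equation}\label{strong}
\phi_{f,j}^{\delta_j}(x)\leq\epsilon_j\frac{\delta_j^j}{j!}
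\quad\mbox{for } j\in\{1,\ldots,q\}.
\end{equation}
The radii may be chosen by the algorithm and may be arbitrarily small.

Suppose that $f$ is a quartic (a polynomial of degree four), that $q\geq4$,
and that $\epsilon_j\leq\epsilon$ for all $j$. Since $T_{f,4}(x,d)=f(x+d)$, the
cases $j=1$, $j=2$ (applied to $\pm d$) and $j=4$ of (\ref{strong}) give
\begin{equation}\label{order12}
\|\nabla f(x)\|\leq\epsilon,\qquad \nabla^2f(x)\succeq-\epsilon I
\end{equation}
and, for some $\delta\in(0,1]$,
\begin{equation}\label{order4}
f(x+d)\geq f(x)-\epsilon\delta^4\quad\mbox{whenever }\|d\|\leq\delta.
\end{equation}
An exact local minimizer satisfies (\ref{order12}) and (\ref{order4}) with
$\epsilon=0$, for all sufficiently small $\delta$.

The \emph{leading form} of a quartic $f$ is the sum of its terms of degree
four. Its \emph{homogenization} is the quartic form $\hf(t,u)=t^4f(u/t)$,
which satisfies
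\begin{equation}\label{euler}
\nabla_u\hf(t,u)=t^3\nabla f(u/t)\quad(t\neq0),\qquad
t\,\partial_t\hf(t,u)+u^T\nabla_u\hf(t,u)=4\hf(t,u).
\end{equation}
We call $f$ \emph{definite} if $\hf$ is positive away from the origin, that is,
if $f$ is positive and has a positive definite leading form. Such an $f$
attains its minimum. A quartic with positive definite leading form and a known
lower bound is made definite by adding a constant.

\subsection{Two competing blocks}

Let $f_1$ and $f_2$ be definite quartics on $\R^n$. The vector $z\in\R^{2n+4}$
consists of two \emph{blocks} $(t_k,u_k,y_k)\in\R\times\R^n\times\R$, $k=1,2$.
For $\eta\geq0$, consider the quartic
\begin{equation}\label{Fdef}
F_\eta(z)=\sum_{k=1}^2\Big[\hf_k(t_k,u_k)-2y_kt_k^2\Big]
+\tfrac12S^2+\eta y_2^2,
\quad\mbox{where } S=y_1^2+y_2^2 .
\end{equation}
To see its purpose, write $u_k=t_kx_k$ and take $y_k\geq0$. Minimizing the
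$k$-th bracket over $t_k$ leaves $-y_k^2/f_k(x_k)$. For fixed $S$, the result
is linear in $(y_1^2,y_2^2)$, so that, barring ties, all the weight moves to
one block. The other block shrinks to the origin, where it retains no trace of
its point $x_k$. It can then grow again with any other point.

\stmt{lemma}{l-blocks}{
Let $z$ be a local minimizer of $F_\eta$, and set $\eta_1=0$ and $\eta_2=\eta$.
For $k\in\{1,2\}$,

(i) if $t_k\neq0$, then $x_k=u_k/t_k$ is a critical point of $f_k$,
\[
y_k=f_k(x_k)\,t_k^2\quad\mbox{and}\quad S+\eta_k=1/f_k(x_k);
\]

(ii) if $t_k=0$, then the whole of block $k$ is zero and
$S+\eta_k\geq1/\min f_k$.
}

\begin{proof}
The gradient of $F_\eta$ vanishes at $z$. With the second identity in
(\ref{euler}), this gives
\[
\nabla_u\hf_k(t_k,u_k)=0,\qquad \hf_k(t_k,u_k)=y_kt_k^2,\qquad
y_k(S+\eta_k)=t_k^2 .
\]
If $t_k\neq0$, these three equations yield the three claims of (i) in turn. If
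$t_k=0$, the second gives $u_k=0$ because $f_k$ is definite, and the third
gives $y_k=0$ because $S\geq y_k^2$. Let $x_*$ be a global minimizer of $f_k$,
and let $b=f_k(x_*)$. Replacing the zero block by $(\tau,\tau x_*,b\tau^2)$
changes $F_\eta$ by
\begin{equation}\label{escape}
b\tau^4\big[b(S+\eta_k)-1\big]+\tfrac12b^4\tau^8 .
\end{equation}
This must be nonnegative for small $\tau$, and (ii) follows.
\end{proof}

\subsection{Breaking ties}

When $f_1=f_2$ and $\eta=0$, the two blocks may share the weight while both
sit at a poor local minimizer. We prevent this by choosing $\eta$ positive, but
too small to affect any comparison between different critical values. To find
how small, we use effective quantifier elimination \cite[Theorem~14.16]{BPR}.
This states that an existential formula over $\R$ with $p$ quantified variables
and one free variable, whose polynomials have degree at most $D$ and integer
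coefficients of at most $\ell$ bits, is equivalent to a quantifier-free formula
whose polynomials have integer coefficients of at most
$\ell D^{\mathcal{O}(p)}$ bits.

\stmt{lemma}{l-gap}{
There is a universal integer $\kappa_{\rm sep}\geq1$ with the following
property. Let $f_1$ and $f_2$ be definite quartics on $\R^n$ with integer
coefficients of at most $\ell$ bits. If $a_k$ is a critical value of $f_k$
($k=1,2$) and $a_1\neq a_2$, then
\[
|1/a_1-1/a_2|>2^{-\ell\,2^{\kappa_{\rm sep}n}} .
\]
}

\begin{proof}
The differences $1/a_1-1/a_2$ form the set of those $\lambda$ for which there
exist $x_1$ and $x_2$ with
\[
\nabla f_1(x_1)=0,\qquad\nabla f_2(x_2)=0,\qquad
\lambda f_1(x_1)f_2(x_2)=f_2(x_2)-f_1(x_1).
\]
This set is finite, because a polynomial has finitely many critical values.
Eliminate the quantifiers, with $p=2n$ and $D=9$. Each element of the set is a
root of a nonzero polynomial of the resulting formula, since otherwise the
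formula would hold in a whole interval around it. By Cauchy's bound, a nonzero
root of a nonzero integer polynomial with coefficients of at most $\ell'$ bits
has modulus at least $2^{-\ell'-1}$. Here $\ell'\leq\ell\,2^{\mathcal{O}(n)}$.
\end{proof}

A number this small cannot be written in binary in polynomial time. As is
customary in the complexity theory of the reals \cite{EY,Schaefer}, we produce
it by repeated squaring. In the absence of constraints, we shall have to check
that the squaring mechanism works at every critical point.

\stmt{algorithm}{a-lift}{{\bf The \LIFT\ algorithm}
\[
\Phi=\LIFT(f_1,f_2).
\]
Definite quartics $f_1$ and $f_2$ on $\R^n$, with integer coefficients of at
most $\ell$ bits, are given.

\smallskip\noindent
{\bf Step 1:} Form $F_0$ as in (\ref{Fdef}). Set
$N=\kappa_{\rm sep}n+\lceil\log_2\ell\rceil$ and $\xi_0=\frac14$.

\smallskip\noindent
{\bf Step 2:} Introduce variables $\xi=(\xi_1,\ldots,\xi_N)$ and return
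\[
\Phi(z,\xi)=F_0(z)+\xi_N^2y_2^2+\chi(\xi),\quad\mbox{where }\;
\chi(\xi)=\xi_N^4+\sum_{i=1}^N(\xi_i-\xi_{i-1}^2)^2 .
\]
}

\noindent
The algorithm runs in polynomial time. Its output is a quartic in
$\mathcal{O}(n+\log\ell)$ variables, with the positive definite leading form
\begin{equation}\label{leading}
\hf_1(t_1,u_1)+\hf_2(t_2,u_2)+\tfrac12S^2+\xi_N^2y_2^2+\sum_{i=1}^N\xi_i^4 .
\end{equation}

\stmt{lemma}{l-lift}{
Let $(z,\xi)$ be a local minimizer of $\LIFT(f_1,f_2)$. Then
$\xi\in(0,\frac1{16}]^N$ and one of the following holds.

(i) Block 2 is zero, $t_1\neq0$, and $a=f_1(u_1/t_1)$ satisfies
$a\leq\min f_2$, $y_1=a^{-1/2}$ and $t_1^2=a^{-3/2}$.

(ii) Block 1 is zero, $t_2\neq0$, and $f_2(u_2/t_2)<\min f_1$.
}

\begin{proof}
Let $r_i=\xi_i-\xi_{i-1}^2$. The equations $\nabla_\xi\Phi=0$ read
$r_i=-c_i\xi_i$, or equivalently
\begin{equation}\label{chain}
(1+c_i)\,\xi_i=\xi_{i-1}^2,
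\end{equation}
where $c_N=y_2^2+2\xi_N^2$ and $c_i=-2r_{i+1}$ for $i<N$. If $c_i\geq0$, then
$\xi_i\geq0$ and hence $r_i\leq0$. Since $c_N\geq0$, backward induction shows
that all the $c_i$ are nonnegative. Forward induction in (\ref{chain}) then
gives $0<\xi_i\leq\xi_{i-1}^2$ for all $i$. Thus $\xi\in(0,\frac1{16}]^N$, and
$\eta=\xi_N^2$ satisfies
\[
0<\eta\leq16^{-2^N}\leq2^{-\ell\,2^{\kappa_{\rm sep}n}} .
\]

Holding $\xi$ fixed, we see that $z$ is a local minimizer of $F_\eta$, so that
Lemma~\ref{l-blocks} applies. If $t_1=t_2=0$, then $0=S\geq1/\min f_1$, which
is false. If both are nonzero, then $1/f_2(x_2)-1/f_1(x_1)=\eta$, which
contradicts Lemma~\ref{l-gap}. If only $t_2$ is nonzero, then
$1/f_2(x_2)>S\geq1/\min f_1$, and (ii) holds. If only $t_1$ is nonzero, then
\[
1/a=S=y_1^2\geq1/\min f_2-\eta .
\]
Since $a$ and $\min f_2$ are critical values, Lemma~\ref{l-gap} rules out
$a>\min f_2$. The rest of (i) follows from $y_1=at_1^2>0$.
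\end{proof}

\noindent
Letting a quartic compete with itself now gives our first theorem.

\stmt{theorem}{th-lift}{
Let $f$ be a definite quartic with integer coefficients and minimum value
$f_*$. Then every local minimizer of the quartic $\Phi=\LIFT(f,f)$ is global.
Moreover, there is a vector $\xi_*$ such that these minimizers are exactly the
points with
\begin{equation}\label{minimizers}
(t_1,u_1)=\pm f_*^{-3/4}(1,x_*),\quad y_1=f_*^{-1/2},\quad
(t_2,u_2,y_2)=0,\quad \xi=\xi_*,
\end{equation}
where $x_*$ ranges over the global minimizers of $f$.
}

\begin{proof}
Consider a local minimizer of $\Phi$. Case (ii) of Lemma~\ref{l-lift} is
impossible, so case (i) holds with $a=f_*$. As $y_2=0$, the vector $\xi$ is a
critical point of $\chi$ in $[0,\frac1{16}]^N$. In this box, $\nabla^2\chi$ is
tridiagonal, with diagonal entries at least $\frac74$ and off-diagonal entries
of modulus at most $\frac14$. Hence $\chi$ is strictly convex there, and has at
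most one critical point $\xi_*$ in the box. Every local minimizer therefore has
the form (\ref{minimizers}). All points of this form have the same value
$\chi(\xi_*)-1/(2f_*^2)$. Because $\Phi$ is coercive, one of them is a global
minimizer, and so all of them are.
\end{proof}

\subsection{From quartics to regularized cubics}

We call $m(s)=c(s)+\sigma\|s\|^4$ a \emph{regularized cubic} if $c$ is a
polynomial of degree at most three and $\sigma>0$. These are the models used by
third-order regularization methods \cite{BGMST}. Their quartic term is as
simple as it could be, but the next lemma shows that this does not make local
minimization any easier.

\stmt{lemma}{l-reg}{
There is a universal integer $\kappa\geq1$ with the following property. Let $P$
be a quartic on $\R^n$ with rational coefficients. Let $\Lambda\geq2$ be an
integer such that the moduli of these coefficients sum to at most $\Lambda$,
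and such that the leading form of $P$ is at least $\|z\|^4/\Lambda$. Then one
can compute in polynomial time a regularized cubic $m$, with $\sigma=2$ and
coefficients bounded by a polynomial in $n$ and $\Lambda$, for which the
following hold. Here $z(s)$ is $2\Lambda^2$ times the vector of the first $n$
components of $s$.

(i) The map $s\mapsto z(s)$ sends the local minimizers of $m$ two-to-one onto
those of $P$, and $m(s)=P(z(s))/(64\Lambda^9)$ at these points.

(ii) If $m$ satisfies (\ref{order12}) and (\ref{order4}) at $s$ with
$\epsilon\leq(\kappa\Lambda)^{-6}$, then there is an $h\in(0,1]$ such that
\[
P(z(s)+d)\geq P(z(s))-\kappa\Lambda^9\epsilon\,h^4
\quad\mbox{whenever }\|d\|\leq h .
\]
}

\begin{proof}
Let $G(x)=P(2\Lambda^2x)/(64\Lambda^9)$. The moduli of its coefficients sum to
at most $\frac14$. For $\|z\|\geq\Lambda^2$ we have
$z^T\nabla P(z)\geq4\|z\|^4/\Lambda-3\Lambda\|z\|^3\geq\Lambda^7$. Therefore
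\begin{equation}\label{radial}
x^T\nabla G(x)\geq\frac1{64\Lambda^2}\;\mbox{ if }\|x\|\geq\tfrac12,
\qquad x^T\nabla G(x)\geq-1\;\mbox{ for all }x .
\end{equation}
Introduce a scalar $p$ and a square matrix $Z$ of order $n+1$, and write
\[
v=(x,p),\qquad E=Z-vv^T,\qquad \alpha=\|v\|^2-1,\qquad \beta=\|Z\|_F^2-1 .
\]
Replace each monomial $x_ix_jx_kx_l$ ($i\leq j\leq k\leq l$) in the leading
form of $G$ by $E_{ij}E_{kl}$. This defines a quadratic form $Q$ such that
$|Q(E)|\leq\frac14\|E\|_F^2$ and $Q(vv^T)$ is the leading form of $G$. With
$\mu=(\kappa\Lambda)^{-6}\leq\frac1{64}$, set
\begin{equation}\label{mdef}
m=G(x)+\alpha^2+\|E\|_F^2-Q(E)+\mu\psi,\quad\mbox{where }\;
\psi=4\alpha\beta+2\mu\beta^2 .
\end{equation}
The terms of degree four in $(v,Z)$ add up to $2(\|v\|^2+\mu\|Z\|_F^2)^2$. Thus
$m$ is a regularized cubic in $s=(v,\sqrt\mu\,Z)$, and its coefficients are
rational and of the stated size.

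Suppose that (\ref{order12}) and (\ref{order4}) hold for $m$ at $s$, with
$0\leq\epsilon\leq\mu$. Since the linear map $(v,Z)\mapsto s$ does not increase
lengths, they also hold in the variables $(v,Z)$, which we use from now on.
Below, $c_1,c_2,c_3$ are constants independent of $n$, $P$, $\Lambda$ and
$\kappa$, and $\kappa$ is chosen large with respect to them.

We first show that $\nu=\|v\|^2$ and $e=\|E\|_F$ are bounded. The derivative of
$m(\theta v,\theta^2Z)$ at $\theta=1$ is
\[
D=x^T\nabla G(x)+4\nu(\nu-1)+4\big(e^2-Q(E)\big)+8\mu\nu\beta
+16\mu(\alpha+\mu\beta)\|Z\|_F^2 .
\]
Using (\ref{radial}), $\alpha,\beta\geq-1$ and $\|Z\|_F^2\leq2\nu^2+2e^2$, we
find that $D\geq3\nu^2+2e^2-5\nu-1$. On the other hand, (\ref{order12}) gives
$D\leq\mu(\|v\|+2\|Z\|_F)\leq1+2\nu+e$. Hence $3\nu^2-7\nu+2e^2-e\leq2$, which
implies that $\nu\leq3$ and $e\leq3$.

We next show that $p$ is bounded away from zero. Take $(x,p,E)$ as coordinates.
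Both $\psi$ and the map $(v,E)\mapsto(v,Z)$ are built from squared norms and
the product $vv^T$. For $\nu,e\leq3$, their first two derivatives are therefore
bounded by universal constants. Differentiating (\ref{mdef}) once and twice
with respect to $p$, and once in the direction $x$, we obtain from
(\ref{order12}) and the chain rule that
\[
|\alpha p|\leq c_1\mu,\qquad \alpha+2p^2\geq-c_1\mu,\qquad
x^T\nabla G(x)+4\alpha\|x\|^2\leq c_1\mu .
\]
If $\alpha<0$, then $|\alpha|\leq1$, and multiplying the second inequality by
$\alpha^2$ gives $|\alpha|^3\leq2c_1^2\mu^2+c_1\mu$. In all cases, therefore,
\[
\alpha\geq-c_2\mu^{1/3}\quad\mbox{and}\quad x^T\nabla G(x)\leq c_2\mu^{1/3}.
\]
Since $\mu^{1/3}=(\kappa\Lambda)^{-2}$, these bounds and (\ref{radial}) show,
for large $\kappa$, that $\alpha\geq-\frac18$ and $\|x\|<\frac12$. In
particular, $p^2=1+\alpha-\|x\|^2>\frac58$.

We may now fix the sign of $p$ and use $x$ and $r=(\alpha,E)$ as coordinates,
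with $\|r\|^2=\alpha^2+\|E\|_F^2$. Our point lies in the convex set
\[
\Omega=\big\{(x,r)\;:\;\|x\|\leq\tfrac34,\;\;-\tfrac18\leq\alpha\leq2,\;\;
\|E\|_F\leq3\big\},
\]
on which $p^2\geq\frac5{16}$. On $\Omega$, the first two derivatives of $\psi$
and of the map $(x,r)\mapsto(v,Z)$ are thus bounded by some $c_3\geq1$. Write
$m=G(x)+\Gamma(x,r)$. Because $\alpha$ and $\beta$ vanish when $r=0$, so do
$\Gamma$ and $\nabla_r\Gamma$. Moreover,
$\nabla_r^2\Gamma\succeq(\frac32-c_3\mu)I\succeq I$ for large $\kappa$.
Consequently,
\begin{equation}\label{Gamma}
\Gamma(x,r)\geq\tfrac12\|r\|^2\quad\mbox{and}\quad
\Gamma(x,(1-\theta)r)\leq(1-\theta)\Gamma(x,r)\quad(0\leq\theta\leq1).
\end{equation}

Let $h=\delta/(4c_3)$. If $\|r\|\geq h$, the choice $\theta=h/\|r\|$ in
(\ref{Gamma}) moves $(v,Z)$ by at most $\delta$ and decreases $m$ by at least
$\frac12h^2$. For large $\kappa$ this exceeds $\mu\delta^4$, contradicting
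(\ref{order4}). Hence $\|r\|<h$. For $\|d\|\leq h$, the point $(x+d,0)$ then
belongs to $\Omega$, and its image is within distance $2c_3h\leq\delta$ of
$(v,Z)$. By (\ref{order4}) and (\ref{Gamma}),
\[
G(x+d)\geq m(s)-\epsilon\delta^4\geq G(x)-(4c_3)^4\epsilon\,h^4 .
\]
This proves (ii), provided that $\kappa\geq64(4c_3)^4$.

If $s$ is a local minimizer of $m$, the argument applies with $\epsilon=0$ and
all small $\delta$. Thus $r=0$ and $x$ is a local minimizer of $G$. Conversely,
a local minimizer $x$ of $G$ has $\|x\|<\frac12$ by (\ref{radial}), so that
$(x,0)$ is interior to $\Omega$. By (\ref{Gamma}), it gives a local minimizer
of $m$ for each of the two signs of $p$. This proves (i).
\end{proof}

\section{High-order minimizers and their complexity}

Recall that $\FPNP$ is the class of functions computable in polynomial time
with an oracle for NP. A search problem may have several valid answers. We say
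that it \emph{belongs to $\FPNP$} if some function in this class always returns
one of them. We say that it is \emph{$\FPNP$-hard} if, for every
$\varphi\in\FPNP$, there are polynomial-time maps $R_1$ and $R_2$ such that
$\varphi(I)=R_2(I,s)$ for \emph{every} valid answer $s$ to the \emph{single}
instance $R_1(I)$. It is $\FPNP$-complete if both properties hold.

Our reference problem is to find a global minimizer of
\begin{equation}\label{qubo}
w(x)=\sum_{i<j}w_{ij}x_ix_j+\sum_iw_ix_i\quad\mbox{over } x\in\{-1,1\}^n,
\end{equation}
where $n\geq2$ and the coefficients are integers written in binary. Krentel
\cite{Krentel} proved that computing the length of a shortest travelling
salesman tour is $\FPNP$-hard in the above sense. The length of a tour is a
quadratic function of the 0--1 variables that assign cities to positions, and
the assignment equations can be enforced by quadratic penalties. After a change
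to $\pm1$ variables and multiplication by four, this gives (\ref{qubo}) up to a
constant. Problem (\ref{qubo}) is therefore $\FPNP$-hard.

\subsection{Rounding an approximate minimizer}

Theorem~\ref{th-lift} does not apply to approximate minimizers, because its
tie-breaking term is far below any accuracy of polynomial bit length. For
(\ref{qubo}), however, we can arrange that all critical values are almost
integers, and break ties by adding $\frac12$. Let $W\geq2$ be an integer
bounding the sum of the moduli of the coefficients of $w$, and define
\begin{equation}\label{fdef}
M=400\,nW^2,\qquad K=2nM,\qquad
f(x)=M\sum_{i=1}^n(x_i^2-1)^2+w(x)+2W .
\end{equation}

\stmt{lemma}{l-f}{
The quartic $f$ of (\ref{fdef}) has the following properties.

(i) For all $(t,u)$,
$\;\|u\|_\infty\leq\max\big[2|t|,\|\nabla_u\hf(t,u)\|^{1/3}\big]$.

(ii) If $\|\nabla f(x)\|\leq1$, then $\|x\|_\infty\leq2$ and
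$1\leq f(x)\leq K-1$, and there is an $e\in\{-1,0,1\}^n$ such that
\[
\|x-e\|_\infty\leq\tfrac12\quad\mbox{and}\quad|f(x)-f(e)|\leq\tfrac1{16}.
\]

(iii) For all $(t,u)$, $\;\hf(t,u)\geq\frac1{16}\|(t,u)\|_\infty^4$.
}

\begin{proof}
If $r=\|u\|_\infty=|u_i|\geq2|t|$, then
\begin{equation}\label{far}
|\partial_{u_i}\hf(t,u)|\geq3Mr^3-\tfrac14Wr^3\geq r^3
\quad\mbox{and}\quad
\hf(t,u)\geq\tfrac9{16}Mr^4-\tfrac14Wr^4\geq r^4 .
\end{equation}
The first bound gives (i). If $\|\nabla f(x)\|\leq1$, then (i) with $t=1$ gives
$\|x\|_\infty\leq2$, and thus $4M|x_i(x_i^2-1)|\leq1+2W\leq3W$ for all $i$.
Since $|x_i(x_i^2-1)|$ is at least $\frac34$ times the distance from $x_i$ to
$\{-1,0,1\}$, there is an $e\in\{-1,0,1\}^n$ with $\|x-e\|_\infty\leq W/M$. The
function $(x_i^2-1)^2$ is stationary at $e_i$, and its second derivative has
modulus at most $44$ in $[-2,2]$. Hence
\[
|f(x)-f(e)|\leq22\,nM(W/M)^2+3W(W/M)\leq25\,nW^2/M=\tfrac1{16}.
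\]
As $W\leq f(e)\leq nM+3W$, (ii) follows. Applying (ii) at a global minimizer of
the coercive function $f$ shows that $f\geq1$, and so $\hf(t,u)\geq t^4$. This
proves (iii) when $\|u\|_\infty\leq2|t|$, and (\ref{far}) covers the other
case.
\end{proof}

\noindent
The next lemma is the central step. Its accuracy threshold does not depend on
the radius $\delta$, so that an algorithm gains nothing by making this radius
very small.

\stmt{lemma}{l-round}{
Let $F$ be the quartic (\ref{Fdef}) with $\eta=0$, $f_1=f$ and $f_2=f+\frac12$,
where $f$ is given by (\ref{fdef}). Suppose that, for some $\delta\in(0,1]$,
\begin{equation}\label{hyp}
F(z^\circ+d)\geq F(z^\circ)-K^{-16}\delta^4
\quad\mbox{whenever }\|d\|\leq\delta .
\end{equation}
Then no component of $t_1^\circ u_1^\circ$ is zero, and the vector of their
signs is a global minimizer of (\ref{qubo}).
}

\begin{proof}
Set $\rho=\delta/K^4$ and $\tau=\delta/K^2$, and note that
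$K\geq3200\,n^2$. We begin by moving to a nearby point with a small gradient,
as in Ekeland's principle \cite{Ekeland}. Let $z$ minimize
$F(\cdot)+\rho^3\|\cdot-z^\circ\|$ in the ball of radius $\delta$ around
$z^\circ$. Then $\rho^3\|z-z^\circ\|\leq F(z^\circ)-F(z)\leq\rho^4$ by
(\ref{hyp}). Thus $z$ is interior to the ball,
\begin{equation}\label{ek1}
\|z-z^\circ\|\leq\rho,\qquad\|\nabla F(z)\|\leq\rho^3,
\end{equation}
and
\begin{equation}\label{ek2}
F(z')\geq F(z)-\rho^4\quad\mbox{whenever }\|z'-z\|\leq\tfrac12\delta .
\end{equation}
By (\ref{ek1}) and (\ref{euler}), each block of $z$ satisfies
\begin{equation}\label{three}
\|\nabla_u\hf(t_k,u_k)\|\leq\rho^3,\quad\;
4\big|\hf_k(t_k,u_k)-y_kt_k^2\big|\leq\rho^3\|(t_k,u_k)\|,\quad\;
2\big|y_kS-t_k^2\big|\leq\rho^3 .
\end{equation}
If $y_k<0$, the last inequality gives $2|y_k|^3\leq\rho^3$. Hence
\begin{equation}\label{ylow}
y_k\geq-\rho\quad(k=1,2).
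\end{equation}
Call block $k$ \emph{active} if $|t_k|\geq K\rho$.

Suppose first that block $k$ is active, and let $x_k=u_k/t_k$. The first
inequality of (\ref{three}) gives $\|\nabla f(x_k)\|\leq K^{-3}$. Let $e_k$ be
the point associated with $x_k$ by Lemma~\ref{l-f}~(ii), and let $a=y_k/t_k^2$.
Since $\|(1,x_k)\|\leq3\sqrt n$, the other two inequalities give
\[
|a-f_k(x_k)|\leq\sqrt n\,K^{-3}\leq\tfrac1{32}
\quad\mbox{and}\quad|aS-1|\leq\rho\leq K^{-4}.
\]
Thus $0<a\leq K$ and $aS\geq\frac12$, so that $1/S\leq2K$ and
$|a-1/S|\leq2K^{-3}\leq\frac1{32}$. Adding these errors to that of
Lemma~\ref{l-f}~(ii), we obtain that
\begin{equation}\label{level}
\big|1/S-f_k(e_k)\big|\leq\tfrac18\quad\mbox{if block $k$ is active.}
\end{equation}
But $f_1(e_1)$ is an integer and $f_2(e_2)$ is an integer plus $\frac12$. The
two blocks therefore cannot both be active.

Let block $k$ be inactive, and let $l$ be the index of the other block. Then
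$|t_k|<K\rho=\tau/K$, and $\|u_k\|_\infty\leq2K\rho$ by Lemma~\ref{l-f}~(i).
Let $x_*$ be a global minimizer of $f$, and let $b=f_k(x_*)$. By
Lemma~\ref{l-f}~(ii), $\|x_*\|_\infty\leq2$ and $1\leq b\leq K-\frac12$. Form
$z'$ from $z$ by replacing block $k$ with
\[
(\tau,\;\tau x_*,\;y'),\quad\mbox{where }y'=\max[y_k,b\tau^2].
\]
By (\ref{ylow}), $0\leq y'-y_k\leq b\tau^2+\rho\leq2\tau$, and so
$\|z'-z\|\leq6\sqrt n\,\tau+2\tau\leq\frac12\delta$. The $k$-th bracket of
(\ref{Fdef}) is at least $-2y'\tau^2K^{-2}$ at $z$, and equals
$b\tau^4-2y'\tau^2$ at $z'$. As $y'\geq b\tau^2$, it decreases by at least
$b\tau^4(1-2K^{-2})$. The term $\frac12S^2$ is unchanged if $y'=y_k$, and
otherwise increases by at most $b^2\tau^4y_l^2+\frac12b^4\tau^8$. Thus
(\ref{ek2}) gives
\[
-\rho^4\leq b\tau^4\Big[-1+2K^{-2}+by_l^2+\tfrac12b^3\tau^4\Big].
\]
Since $\rho^4\leq K^{-8}b\tau^4$ and $b^3\tau^4\leq K^{-5}$, we deduce that
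$by_l^2\geq1-3K^{-2}$. Therefore
\begin{equation}\label{Sbound}
1/S\leq1/y_l^2\leq b(1+6K^{-2})\leq b+\tfrac18\leq K .
\end{equation}
With (\ref{ylow}), this shows that $y_l\geq K^{-1/2}$. The last inequality of
(\ref{three}) now yields
\begin{equation}\label{tbig}
t_l^2\geq y_l^3-\rho^3\geq K^{-2},
\end{equation}
so block $l$ is active. Combining (\ref{level}) and (\ref{Sbound}), we conclude
that
\[
f_l(e_l)\leq\min f_k+\tfrac14 .
\]

This is impossible for $l=2$, because $f_2=f_1+\frac12$. Hence $l=1$ and, if
$w_*$ is the optimal value of (\ref{qubo}),
\[
f(e_1)\leq\min f+\tfrac34\leq w_*+2W+\tfrac34 .
\]
Being an integer, $f(e_1)$ is at most $w_*+2W\leq3W$. A zero component in $e_1$
would give $f(e_1)\geq M+W>3W$. Thus $e_1\in\{-1,1\}^n$ and $w(e_1)=w_*$.
Finally, the signs of $t_1u_1=t_1^2x_1$ are those of $e_1$. By (\ref{tbig}),
$t_1$ and all the components of $u_1$ have modulus at least $1/(2K)>\rho$, so
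that, by (\ref{ek1}), their signs are the same at $z^\circ$ as at $z$.
\end{proof}

\subsection{Computational complexity for orders four and above}

For a fixed order $q$, we now define the search problem \STRONG. An instance
consists of a function $f$ from $\R^n$ to $\R$ (with $n$ in unary), rational
accuracies $\epsilon_1,\ldots,\epsilon_q\in(0,1]$ and integers
$L,\Delta\geq1$ (in binary). It is promised to satisfy the following
assumptions.

\begin{description}
\item[AS.1] The derivatives of $f$ of orders $1$ to $q$ exist and are
continuous. They are Lipschitz continuous, with constant $L$, in every ball of
radius one centred in $\mathcal{L}=\{x: f(x)\leq f(0)+1\}$.
\item[AS.2] $f(x)\geq f(0)-\Delta$ for all $x$.
\item[AS.3] The function is given by a procedure that, for rational $x$ and
$\zeta>0$, returns a rational within $\zeta$ of $f(x)$. Its running time is
bounded by a fixed polynomial in the lengths of the instance, $x$ and $\zeta$.
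\end{description}

\noindent
A valid answer is any rational point satisfying (\ref{strong}) for some radii.
Assumption AS.3 is the polynomial-time version of the dynamic accuracy
framework of \cite{CGTtr}. We write $\emin=\min_j\epsilon_j$, and start with
the upper bound.

\stmt{lemma}{l-upper}{
For every $q\geq1$, \STRONG\ belongs to $\FPNP$.
}

\begin{proof}
Let $\delta=\emin/L$ and $\theta=\emin\delta^q/(2\,q!)$. By AS.2, the function
$\Psi(x)=f(x)+\frac12\theta\|x\|_\infty$ has a global minimizer $x_*$. This
point satisfies $x_*\in\mathcal{L}$, $\|x_*\|_\infty\leq2\Delta/\theta$ and
$\|\nabla f(x_*)\|\leq\frac12\theta$. Consider the grid of mesh
$\theta/(8nL)$ in the cube $\|x\|_\infty\leq2\Delta/\theta+1$. One of its
points is at a distance $r\leq\theta/(8L)$ from $x_*$. By AS.1, the value of
$\Psi$ there is at most
\[
\Psi(x_*)+\theta r+\tfrac12Lr^2\leq\Psi(x_*)+\tfrac14\theta .
\]
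Grid points have polynomial length. By AS.3, we can compute in polynomial time,
at each of them, an integer multiple $\overline\Psi(x)$ of $\theta/16$ that is
within $\theta/8$ of $\Psi(x)$. With an NP oracle, bisection finds the least
value of $\overline\Psi$ on the grid, and a point $x$ attaining it is then
found one bit at a time. This point satisfies
$\Psi(x)\leq\Psi(x_*)+\frac12\theta$. Hence $x\in\mathcal{L}$, and
$f(x+d)\geq f(x)-\theta$ for $\|d\|\leq1$. Taylor's theorem and AS.1 then give
\[
\phi_{f,j}^{\delta}(x)\leq\theta+\frac{L\delta^{j+1}}{(j+1)!}
\leq\epsilon_j\frac{\delta^j}{j!}\quad\mbox{for } j\in\{1,\ldots,q\}.
\qedhere
\]
\end{proof}

\noindent
We can now combine these results.

\stmt{theorem}{th-main}{
Let $q\geq4$.

(i) The problem \STRONG\ is $\FPNP$-complete.

(ii) Unless P${}={}$NP, it cannot be solved in time polynomial in the length of
the instance and in $L$, $\Delta$ and $1/\emin$.

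Both statements remain true if $f$ is restricted to be a regularized cubic
given by its coefficients.
}

\begin{proof}
Membership is Lemma~\ref{l-upper}. Given an instance of (\ref{qubo}), form the
quartic $F$ of Lemma~\ref{l-round}. By Lemma~\ref{l-f}~(iii), its leading form
is at least $\frac1{16}\|z\|_\infty^4\geq\|z\|^4/(16(2n+4)^2)$. We may
therefore apply Lemma~\ref{l-reg} to $P=F$, with $\Lambda$ bounded by a
polynomial in $n$ and $W$. Let $m(s)=c(s)+2\|s\|^4$ be the result, and set
\[
\epsilon_1=\cdots=\epsilon_q
=\min\big[(\kappa\Lambda)^{-6},\,(\kappa\Lambda^9K^{16})^{-1}\big].
\]
If $B\geq1$ bounds the sum of the moduli of the coefficients of $c$, then
$m(s)>m(0)+1$ for $\|s\|\geq B+1$. Thus $m$ satisfies AS.1--AS.3, with $L$ and
$\Delta$ bounded by polynomials in $B$, and hence in $n$ and $W$. The whole
instance is computed in time polynomial in $n$ and $\log W$.

Let $s$ be any valid answer. Then $m$ satisfies (\ref{order12}) and
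(\ref{order4}) at $s$. By Lemma~\ref{l-reg}~(ii), the point $z^\circ=z(s)$
satisfies (\ref{hyp}) with $\delta=h$. Lemma~\ref{l-round} then recovers a
global minimizer of (\ref{qubo}) from the signs of its components. This proves
(i).

The maximum independent set problem for a graph with $n$ vertices is that of
minimizing $2\sum_{\{i,j\}\,{\rm edge}}b_ib_j-\sum_ib_i$ over $b\in\{0,1\}^n$.
It is thus an instance of (\ref{qubo}) with $W=\mathcal{O}(n^2)$. For such
instances, $L$, $\Delta$ and $1/\emin$ are bounded by polynomials in $n$, and
(ii) follows.
\end{proof}

\subsection{Locating an exact local minimizer}

A point may satisfy (\ref{strong}) and yet be far from every local minimizer.
Etessami and Yannakakis \cite{EY} showed, for fixed points, that being close to
a solution and nearly satisfying its conditions lead to different complexity
classes. A similar distinction arises here. Recall that $\exists\R$ is the
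class of problems reducible in polynomial time to the solvability of a system
of polynomial equations over the reals. It contains NP, and is not known to be
contained in $\mathrm{P}^{\mathrm{NP}}$. Deciding whether integer polynomials
of degree at most two have a common zero in the unit ball is
$\exists\R$-complete \cite{Schaefer}. By adding a variable, we may replace the
ball with the unit sphere.

\stmt{theorem}{th-real}{
Computing a point within distance $\frac13$ of a local minimizer of a
regularized cubic with rational coefficients is $\exists\R$-hard.
}

\begin{proof}
Given integer polynomials $g_1,\ldots,g_p$ of degree at most two, let
\[
f_1(x)=1+(\|x\|^2-1)^2+\sum_{i=1}^pg_i(x)^2
\quad\mbox{and}\quad f_2(x)=1+\|x\|^4 .
\]
Both homogenizations are at least $\frac15\|(t,u)\|^4$. Moreover
$\min f_1\geq1=\min f_2$, with equality if and only if the $g_i$ have a common
zero on the unit sphere. Consider any local minimizer of
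$\Phi=\LIFT(f_1,f_2)$. If such a zero exists, case (ii) of Lemma~\ref{l-lift}
is impossible, and case (i) gives $y_1=1$. Otherwise case (i) is impossible,
and $y_1=0$.

The leading form (\ref{leading}) is at least $\frac15\|(z,\xi)\|_\infty^4$, so
Lemma~\ref{l-reg} applies to $\Phi$ with a $\Lambda$ of polynomial bit length.
If $m$ is the result, then $s\mapsto m(s/(2\Lambda^2))$ is also a regularized
cubic. By Lemma~\ref{l-reg}~(i), the first components of each of its local
minimizers form a local minimizer of $\Phi$. Knowing them to within $\frac13$
determines whether $y_1$ is $0$ or $1$.
\end{proof}

\noindent
In view of Lemma~\ref{l-upper}, no polynomial-time procedure can come this
close to a local minimizer, even with free access to a solver for \STRONG,
unless $\exists\R\subseteq\mathrm{P}^{\mathrm{NP}}$.

\section{Quadratic programs with a single local minimizer}

Pardalos and Vavasis \cite{PV} asked for the complexity of finding a local
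minimizer of a quadratic in a polytope, and added two related questions. The
first concerns KKT points, which are now known to be CLS-complete to compute in
a box \cite{FGHS}. The second is whether the problem becomes easier when there
is only one local minimizer. Ahmadi and Zhang \cite{AZqp} proved that the main
problem is NP-hard. On the second question, they proved hardness for algorithms
that must also \emph{decide} whether the local minimizer is unique
\cite[Theorem~2.9]{AZqp}. This leaves open the case where uniqueness is
guaranteed in advance.

Two competing blocks settle this case as well. Each block will store a sign
vector by means of a conflict graph, as in \cite{FGLSS}, and conflicts will be
excluded by a concavity argument in the style of Motzkin and Straus \cite{MS}.

Consider an instance of (\ref{qubo}), and let $g_1=2w$ and $g_2=2w+1$. A
\emph{label} $\nu$ consists of a pair $i<j$ together with values in $\{-1,1\}$
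for $x_i$ and $x_j$. We write $\nu\sim x$ if $x\in\{-1,1\}^n$ takes these
values. For each $x$, this is so for exactly $J=n(n-1)/2$ labels. Two labels
\emph{conflict} if they give opposite values to the same variable. By attaching
each linear or constant term to one pair, we find integers $c_{k,\nu}$ such
that
\[
g_k(x)=\sum_{\nu\sim x}c_{k,\nu}\quad(k=1,2).
\]
Let $C=1+2\max|c_{k,\nu}|$, $A_{k,\nu}=C-c_{k,\nu}$ and
$B_{k,\nu}=C+2c_{k,\nu}$. All the $A_{k,\nu}$ and $B_{k,\nu}$ lie in $(0,2C)$.

The variables are $\tau\in[0,2]$ and $p_{k,\nu},r_{k,\nu}\in[0,3]$. Block $k$
consists of the $p_{k,\nu}$ and $r_{k,\nu}$ for all labels $\nu$. Writing
$\tau_1=\tau$ and $\tau_2=2-\tau$, we minimize the quadratic
\begin{equation}\label{qp}
\begin{split}
Q={}&CJ\big[\tau_1^2+\tau_2^2+(\tau-1)^2\big]
+4C\sum_{k=1}^2\;\sum_{\{\nu,\nu'\}\;{\rm in\;conflict}}
(p_{k,\nu}+r_{k,\nu})(p_{k,\nu'}+r_{k,\nu'})\\
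&+\sum_{k=1}^2\sum_\nu\Big[A_{k,\nu}\,p_{k,\nu}(p_{k,\nu}-2\tau_k)
+B_{k,\nu}\,r_{k,\nu}\big(r_{k,\nu}-2(\tau_k-1)\big)\Big].
\end{split}
\end{equation}
For $x_1,x_2\in\{-1,1\}^n$, let $z(\tau,x_1,x_2)$ be the feasible point with
\[
p_{k,\nu}=\tau_k\quad\mbox{and}\quad r_{k,\nu}=(\tau_k-1)_+
\quad\mbox{if }\nu\sim x_k,
\]
and with all other block variables zero. Here $(\cdot)_+$ denotes the positive
part. This point depends continuously on $\tau$. It does not depend on $x_1$
when $\tau=0$, nor on $x_2$ when $\tau=2$.

\stmt{lemma}{l-qp}{
The map $x\mapsto z(2,x,x)$ is a bijection from the global minimizers of
(\ref{qubo}) onto the local minimizers of (\ref{qp}) in its box. All the latter
are global.
}

\begin{proof}
Consider a local minimizer of (\ref{qp}). No block variable equals $3$, since
the corresponding partial derivative would be positive. Suppose that two
variables in the same block are positive and have conflicting labels. We may
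then add $\theta$ to one and subtract it from the other, for small $\theta$ of
either sign. The coefficient of $\theta^2$ in $Q$ is less than $2C+2C-4C=0$,
which is impossible at a local minimizer.

Hence there is, for each $k$, an $x_k\in\{-1,1\}^n$ such that $\nu\sim x_k$ for
the labels $\nu$ of all positive variables of block $k$. If $\nu\sim x_k$, then
$\nu$ conflicts with none of these labels. Minimizing $Q$ with respect to
$p_{k,\nu}$ alone, or $r_{k,\nu}$ alone, then gives $p_{k,\nu}=\tau_k$ and
$r_{k,\nu}=(\tau_k-1)_+$. The local minimizer is therefore $z(\tau,x_1,x_2)$.

Let $H(\tau)=\tau^2-2(\tau-1)_+^2$. This function is strictly increasing on
$[0,2]$, and $H(\tau)+H(2-\tau)=2$. At any point $z(\tau,x_1,x_2)$, the
conflict terms vanish, and block $k$ contributes
\[
H(\tau_k)\,g_k(x_k)-CJ\big[\tau_k^2+(\tau_k-1)_+^2\big]
\]
to the second line of (\ref{qp}). Since
$(\tau_1-1)_+^2+(\tau_2-1)_+^2=(\tau-1)^2$, we obtain that
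\begin{equation}\label{edge}
Q\big(z(\tau,x_1,x_2)\big)=2g_2(x_2)+H(\tau)\big[2w(x_1)-2w(x_2)-1\big].
\end{equation}
The bracket is odd and thus nonzero, so a local minimizer has $\tau\in\{0,2\}$.
If $\tau=0$, we may choose $x_1=x_2$ without changing the point, and increasing
$\tau$ then decreases $Q$. Hence $\tau=2$. Now $x_2$ may be chosen freely, and
the bracket must be negative for every choice. This means that $w(x_1)$ is the
optimal value $w_*$ of (\ref{qubo}).

By (\ref{edge}), every local minimizer thus has the value $4w_*$, which must be
the global minimum of $Q$. Conversely, $z(2,x,x)$ has this value whenever
$w(x)=w_*$, and it determines $x$.
\end{proof}

\stmt{theorem}{th-qp}{
Finding a local minimizer of a quadratic with rational coefficients in a box is
$\FPNP$-complete. This remains true for instances that are guaranteed to have
exactly one local minimizer.
}

\begin{proof}
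A quadratic program in a polytope has a rational global minimizer of polynomial
bit length \cite{Vavasis}. The values at points of this length are rationals of
polynomial length, so the best such point can be found with an NP oracle, by
bisection followed by a bitwise search. For hardness, replace $w$ by
$2^{n+1}w(x)+\sum_i2^{i-1}x_i$. This function has a unique minimizer in
$\{-1,1\}^n$, which also minimizes $w$. The result then follows from
Lemma~\ref{l-qp}.
\end{proof}

\section{Discussion of the reductions}

We stated AS.1 near a level set so that polynomials would qualify, whereas
\cite{CGTtr} assumes global Lipschitz constants. Theorem~\ref{th-main} also
holds under that assumption. To see this, fix a piecewise polynomial
$\gamma:[0,\infty)\to[0,1]$ of class $C^{q+1}$, with rational coefficients and
breakpoints, that equals one on $[0,1]$ and zero on $[2,\infty)$. Let
$\omega''=2\gamma$ with $\omega(0)=\omega'(0)=0$, and replace
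$m(s)=c(s)+2\|s\|^4$ by
\[
\gamma\big(\|s\|^2/R^2\big)\,c(s)+2R^4\,\omega\big(\|s\|^2/R^2\big).
\]
This function equals $m$ for $\|s\|\leq R$ and is quadratic for
$\|s\|\geq2R$. With $B$ as in the proof of the theorem, its derivatives of
orders $2$ to $q+1$ are thus bounded everywhere by a polynomial in $R$ and $B$.
For $\|s\|\geq\frac12R$, the gradient of the second term has norm at least
$R^3$, while that of the first is $\mathcal{O}(BR^2)$. If $R$ is a large enough
multiple of $B$, all strong approximate minimizers lie in $\|s\|<\frac12R$, and
are therefore strong approximate minimizers of $m$.

The difficulty of the high-order subproblems in \cite{CGTtr} is consequently
not a defect of the trust-region approach. It belongs to the termination
condition (\ref{strong}), and no other choice of models, steps or radii can
avoid it. In particular, a single regularized cubic model can already encode an
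arbitrary problem in $\FPNP$. Completeness also says more than NP-hardness: it
rules out solving \STRONG\ with one round of parallel NP queries, unless the
same is possible for every function in $\FPNP$. Moreover, the quartic of
Lemma~\ref{l-round} has only $2n+4$ variables. Under the exponential time
hypothesis, maximum independent sets cannot be found in time $2^{o(n)}$
\cite{IPZ}, so that Theorem~\ref{th-main}~(ii) then holds for quartics even if
a further factor $2^{o(n)}$ is allowed in the running time.

A second comment concerns the common practice of justifying local methods by
proving that all local minimizers are global. Theorems~\ref{th-lift} and
\ref{th-qp} show that this property alone has no computational value for
quartics or bound-constrained quadratics, since hard problems can be given it
in polynomial time. What matters is how the saddle points can be left. Along
the curve used in (\ref{escape}), the decrease appears only at order four, and
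finding a suitable curve amounts to finding a better solution of the original
problem.

Our results have two limitations. The accuracy in Theorem~\ref{th-main}~(ii)
decreases polynomially with $n$, and we have not proved NP-hardness when
$\emin$, $L$ and $\Delta$ are all independent of the dimension. In addition,
the reductions rely on exactly degenerate saddle points. They are worst-case
statements, and do not describe typical instances.

\section{Conclusions}

We have shown that the non-global local minimizers of a definite quartic can be
removed in polynomial time without increasing its degree. A quantitative form
of the construction proves that computing a strong approximate minimizer of any
order $q\geq4$ is $\FPNP$-complete, already for regularized cubics. The same
class characterizes local minimization of a quadratic in a box, even when the
local minimizer is unique. From order four on, local minimization remains far
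cheaper than global minimization in evaluations, but the two are equivalent
under polynomial-time reductions once all operations are counted.

\vspace*{-3\baselineskip}
{\footnotesize
\renewcommand{\refname}{}
}

\end{document}
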